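# The Cost of an Unknown Plant in Input-Constrained Output Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what is lost when input-constrained output regulation must be learned from data, starting from an arbitrary initial state. The plants are discrete-time, linear, controllable and observable, with poles in the closed unit disk, and the exosystem is neutrally stable. First, under small noise almost no time is lost. For square nonresonant plants with a known exosystem matrix, a known order bound and a strictly admissible regulator input, a convex data-driven predictive controller settles within $(1+\eta)T^*+c_\eta$ steps, where $T^*$ is the minimum time with full information. The admissible noise level depends on the plant and on $\eta>0$, but not on the initial state. No offline data, periodicity or phase information is needed. Second, no disturbance margin is lost if the defective unit-circle poles belong to a known countable set. One switching controller then keeps every such plant ultimately bounded whenever an explicit margin is positive, whereas no controller can do so when it is negative. Third, the restriction on the poles cannot be dropped. For a double oscillatory pole whose frequency is known only to lie in an interval, however short, there is a disturbance level that model-based control tolerates and no deterministic controller without the exact frequency does.

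## I. Introduction

Predictive control is a standard way to pursue performance under actuator limits. For a known controllable linear plant, bounded inputs can bring every initial state to rest exactly when no pole lies outside the unit circle [2], [3]. Output regulation [4], [5] and sustained disturbances [6] have also been treated under such limits, using a model.

Data-driven predictive control (DDPC) replaces the model with Hankel matrices of measured signals [7], [8]. Unconstrained regulation from such data is treated in [9]. Liu, Wang and Xie [1] added input constraints. Their implementable scheme uses offline data and a periodic exosignal of known phase. It achieves practical regulation from a Lyapunov sublevel set, with a horizon and a noise tolerance that depend on that set.

Adaptive control under saturation offers global guarantees for stable plants and for plants with one integrator [10], [11]. Probabilistic bounds are available for state feedback with $\|A\|\le1$ under an excitation hypothesis [12]; see [13] for a predictive scheme.

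These works, compared in Table I, leave open whether a data-driven regulator can be as fast and as robust as one that knows the plant. Three difficulties arise. First, noisy data do not extrapolate indefinitely: a tiny pole error multiplied by a large state can exceed the whole input range. Second, the state drifts while better data are collected, so learning must outpace growth. Third, a large disturbance can conceal a model error.

**Table I. Related approaches.**

| | Unknown plant | Input limits | All initial states | Defective unit-circle poles |
|---|---|---|---|---|
| [3] | no | yes | yes | yes |
| [5] | no | yes | no | yes |
| [9] | yes | no | yes | yes |
| [1] | yes | yes | no | yes |
| [10], [12] | yes | yes | yes | no |
| This paper | yes | yes | yes | yes |

We compare data-driven and model-based control in settling time and in disturbance margin. The results concern controllable and observable plants with poles in the closed unit disk.

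- **c1)** For square nonresonant plants with a known exosystem matrix, a known order bound and a strictly admissible regulator input, a convex DDPC scheme is global and nearly time-optimal under small noise (Theorem 1).
- **c2)** An explicit margin decides, apart from the borderline case, whether bounded inputs can keep the state bounded. One controller attains it for all plants whose defective unit-circle poles lie in a given countable set (Theorem 2).
- **c3)** For a double pole of uncertain frequency, no deterministic controller attains this margin, even with exact state measurements (Theorem 3).

*Notation.* The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is its unit ball, and $q$ is the forward shift. The vector $u_{[a,b]}$ stacks $u_a,\dots,u_b$. An input is persistently exciting of order $N$ if its depth-$N$ Hankel matrix has full row rank. The convex hull of a set and its negative is written $\operatorname{aco}$. An eigenvalue is *defective* if it has a Jordan block of size at least two. The letter $c$ denotes positive constants that may change between occurrences, and $O(a)$ is a term of norm at most $ca$.

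## II. Problem Formulation and Reachable Sets

Consider
$$
\begin{aligned}
w_{t+1}&=Sw_t,\\
x_{t+1}&=Ax_t+Bu_t+Ew_t+d_t,\\
y_t&=Cx_t+Fw_t,\qquad \tilde y_t=y_t+\varepsilon_t ,
\end{aligned}\tag{1}
$$
with state $x_t\in\mathbb R^n$, regulation error $y_t\in\mathbb R^p$, process disturbance $d_t$ and measurement noise $\varepsilon_t$. The input is confined to a compact convex set $\mathbb U\subset\mathbb R^m$ with nonempty interior. Write $\mathbb U_\kappa=\{u:u+\kappa\mathbb B\subseteq\mathbb U\}$.

A *controller* is a deterministic rule that selects $u_t$ from $\tilde y_{[0,t]}$. The matrices $A,B,C,E,F$ and the initial values $x_0,w_0$ are unknown.

**Assumption 1 (Plant and exosystem).** The pair $(A,B)$ is controllable, $(A,C)$ is observable, and $A$ has spectral radius at most one. The matrix $S$ is diagonalizable with eigenvalues on the unit circle.

This assumption is in force throughout. Its restriction on the spectrum of $A$ is necessary for global results, since a bounded input cannot arrest a sufficiently large exponentially unstable mode.

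**Problem 1.** Determine whether a controller without a plant model can match, from every $x_0$, the settling time and the disturbance tolerance of a controller that has one.

Define the increasing symmetric convex sets
$$
\mathcal R_t=\Big\{\sum_{i=0}^{t-1}A^if_i:\|f_i\|\le1\Big\},\qquad
\mathcal R^B_t=\Big\{\sum_{i=0}^{t-1}A^iBv_i:\|v_i\|\le1\Big\}.
$$

**Lemma 1.** For integers $t\ge1$:

1. $\mathcal R_t\subseteq c\,\mathcal R^B_{t+n}$.
2. $\mathcal R_{t'}\subseteq c(t'/t)^{2n^2}\mathcal R_t$ for $t'\ge t$.
3. $A^T\mathcal R_t\subseteq(ct/T)\mathcal R_T$ for $T\ge2nt$.
4. For all $R,\theta>0$ there is $T$ such that $(A,B)$ can be steered from any state in $R\mathbb B$ to zero in $T$ steps with inputs in $\theta\mathbb B$.

*Proof.* Controllability gives matrices $K_l$ with $I=\sum_{l<n}A^lBK_l$, which proves item 1.

For an integer $h\ge1$, the Cayley–Hamilton theorem applied to $A^h$ gives
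$$
A^j=\sum_{l=1}^na_l(h)A^{j-lh}\quad(j\ge nh),\qquad \sum_l|a_l(h)|\le2^n-1. \tag{2}
$$
For $t\ge n$, take $h=\lfloor t/n\rfloor\ge t/(2n)$. Then (2) yields $\mathcal R_{t+h}\subseteq2^n\mathcal R_t$. Repeating this $2n$ times gives $\mathcal R_{2t}\subseteq2^{2n^2}\mathcal R_t$. Together with $\mathcal R_n\subseteq c\mathcal R_1$, this proves item 2.

For item 3, apply (2) with $j=T+i$, $0\le i<t$, and average over the integers $h\in[t,T/n]$. There are at least $T/(2n)$ of them, and all resulting exponents lie in $[0,T-1]$. For fixed $(i,l)$, each exponent arises from at most one $h$. Hence every power of $A$ receives a vector coefficient of norm at most $2^{n+1}nt/T$.

Finally, items 3 and 1 give $A^{T+n}x\in(cR/T)\mathcal R^B_{T+n}$ for $\|x\|\le R$, which proves item 4. ∎

## III. Nearly Time-Optimal DDPC for Output Regulation

### A. Setting

**Assumption 2 (Nonresonance).** The plant is square, $m=p$, and $\begin{bmatrix}A-\lambda I&B\\C&0\end{bmatrix}$ is nonsingular at every eigenvalue $\lambda$ of $S$.

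The regulator equations $\Pi S=A\Pi+B\Gamma+E$, $C\Pi+F=0$ then have a unique solution [14]. With $e_t=x_t-\Pi w_t$ and $u^{\rm s}_t=\Gamma w_t$,
$$
e_{t+1}=Ae_t+B(u_t-u_t^{\rm s})+d_t,\qquad y_t=Ce_t. \tag{3}
$$

**Assumption 3 (Admissible regulator input).** There is $r>0$ with $u^{\rm s}_t\in\mathbb U_r$ for all $t$.

Both assumptions are also made in [1]. Let $T^*$ be the least time in which inputs in $\mathbb U$ can steer (3) to $e=0$ when $d=0$. It is finite by Lemma 1.

In this section the controller knows $\mathbb U$, $S$, a bound $\bar n\ge n$, and a number $\bar\varepsilon\in(0,1]$ with $\|d_t\|,\|\varepsilon_t\|\le\bar\varepsilon$.

Let $s$ be the minimal polynomial of $S$, of degree $k$. As in [1], [9], let $\mathcal M(t)\in\mathbb R^k$ stack a basis of the real sequences annihilated by $s(q)$. Then $\mathcal M(t+1)=S_M\mathcal M(t)$ for a known $S_M$, and $u_t^{\rm s}=\Gamma_M\mathcal M(t)$ for an unknown $\Gamma_M$. Here $t$ is simply the controller's own clock. Set
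$$
\iota=\bar n+k,\qquad L=\iota+\bar n,\qquad N=\iota+L,\qquad\gamma=2\iota^2,
$$
$$
\xi_t=(\tilde y_{[t-\iota,t-1]},u_{[t-\iota,t-1]}),\qquad z_t=(\xi_t,\mathcal M(t))\in\mathbb R^{n_z}.
$$
Operation begins with a fixed input $u_{[0,t_0-1]}$ in $\mathbb U$ that is persistently exciting of order $N+2\bar n+k$.

Constants in this section and in Appendices A–C may depend on $A,B,C,S,\mathbb U,r,\bar n$ and that input. They do not depend on $x_0$, $w_0$, $\bar\varepsilon$ or the noise. In particular, $\|\Gamma_M\|\le c$ because $u^{\rm s}_t\in\mathbb U$.

### B. A Fundamental Lemma Uniform in the Initial State

Let $\mathfrak B_l$ be the space of length-$l$ input-output trajectories of $(A,B,C)$ without exosignal or noise. We use the lemma of Willems et al. [7]: if the input of such a trajectory is persistently exciting of order $l+n$, then its length-$l$ windows span $\mathfrak B_l$.

**Lemma 2.** For each $b\in\mathfrak B_N$ there are coefficients $g_0,\dots,g_{t_0-N}$ with
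$$
\|g\|_1\le c\|b\|,\qquad \sum_ig_i\mathcal M(i)=0,\qquad
\Big\|\sum_ig_i(\tilde y,u)_{[i,i+N-1]}-b\Big\|\le c\bar\varepsilon\|b\|.
$$

*Proof.* Let $a(q)=s(q)\det(qI-A)$. Then $a(q)\mathcal M=0$, and (3) gives
$$
a(q)\tilde y=C\hat x+O(\bar\varepsilon),\qquad \hat x:=s(q)\operatorname{adj}(qI-A)Bu .
$$
The sequence $\hat x$ is an exact state trajectory of $(A,B)$ under the input $a(q)u$, and it does not depend on $x_0$ or $w_0$.

This input is persistently exciting of order $N+n$. Otherwise, multiplying an annihilating row polynomial by $a$ would contradict the excitation of $u$. Hence the windows of the fixed trajectory $(C\hat x,a(q)u)$ span $\mathfrak B_N$. Expand $b$ in these windows, and then expand the filter $a(q)$. ∎

The *defect* of a pair $(\xi,y)$ is its distance from the subspace of pairs $(\xi_t,y_t)$ generated by $(A,B,C)$ without exosignal or noise. For a triple $(\xi,\nu,y)$ with $\nu\in\mathbb R^k$, first subtract $\Gamma_MS_M^{-i}\nu$ from the input entry at lag $i$, and then take the defect.

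The defect is a seminorm bounded by $c\|\cdot\|$. By (3), every measured $(z_t,\tilde y_t)$ has defect at most $c\bar\varepsilon$. By observability, there is a matrix $\Theta$ with
$$
\|y-\Theta\xi\|\le c\cdot\operatorname{defect}(\xi,y). \tag{4}
$$

### C. Incremental Tracking Law

The filtered input $\nabla u_t=(s(q)u)_{t-k}$ plays the role of the period increment in [1], [5]. Define the linear map
$$
P\xi_t=(\tilde y_{[t-\iota,t-1]},\nabla u_{[t-\bar n,t-1]}).
$$
Each length-$N$ window of the initial data supplies one column of two matrices. The column of $G$ stacks $P$ applied to the first $\iota$ samples and $P$ applied to the last $\iota$ samples. The column of $G_\nabla$ lists $\nabla u$ over the last $L$ samples. Put
$$
K=G_\nabla G^\top(GG^\top+\bar\varepsilon I)^{-1}\begin{bmatrix}I\\0\end{bmatrix}.
$$
For signals $(y^\circ,u^\circ)$ with windows $\xi^\circ_t$, the tracking law prescribes, once every $L$ steps,
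$$
\nabla u^\circ_{[t,t+L-1]}=KP\xi_t^\circ. \tag{5}
$$

**Lemma 3.** Let Assumptions 1–3 hold and let $\bar\varepsilon$ be sufficiently small. Suppose that (5) is used and that $(\xi_i^\circ,y_i^\circ)$ has defect at most $\beta$ for $t\le i<t+L$. Then
$$
\|\xi^\circ_{t+L}\|\le\tfrac12\|\xi^\circ_t\|+c\beta .
$$
All samples in the block are bounded by $c(\|\xi_t^\circ\|+\beta)$, and this bound also holds for a block that is cut short.

*Proof.* See Appendix A. ∎

### D. DDPC with Online Exploration

Let $H_t$ have the columns $(z_i,\tilde y_i)$, $\iota\le i\le t$. Set $\kappa=\bar\varepsilon^{1/4}$ and $\varrho=\bar\varepsilon^{-1/(5\gamma)}$.

A *plan* from $t$ to $t'>t$ extends the measurements taken before $t$ by variables $(\bar y,\bar u)_{[t,t'-1]}$. With $\bar z_i=(\bar\xi_i,\mathcal M(i))$, there must be a vector $g_i$ for each $t\le i<t'$ such that
$$
\|H_tg_i-(\bar z_i,\bar y_i)\|_\infty\le\bar\varepsilon^{1/2},\qquad
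\|g_i\|_1\le\bar\varepsilon^{-1/4},\qquad \bar u_i\in\mathbb U_\kappa. \tag{6}
$$
A plan is *executed* by applying (5) to $(\tilde y-\bar y,u-\bar u)$, with blocks starting at $t$.

**Lemma 4.** Under the assumptions of Lemma 3, execution keeps the input in $\mathbb U$ and gives $\|\xi_{t'}-\bar\xi_{t'}\|\le c\sqrt{\bar\varepsilon}$.

*Proof.* By (6), the planned windows have defect at most $c\sqrt{\bar\varepsilon}$. So do their differences from the measured windows, in which the $\mathcal M$-entries cancel. The initial difference is zero. Lemma 3 therefore bounds all differences by $c\sqrt{\bar\varepsilon}\le\kappa$. ∎

Let $\mathcal K_t$ be the $\operatorname{aco}$ of $z_\iota,\dots,z_t$ and of the coordinate vectors of the $\xi$-part of $\mathbb R^{n_z}$. These generators span $\mathbb R^{n_z}$ for $t\ge t_0$. The controller maintains a nonsingular square matrix $Z$ whose columns are generators.

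To *update* $Z$, replace column $l$ by a generator $z$ whenever $|(Z^{-1}z)_l|>2$. Each replacement more than doubles $|\det Z|$, so the update terminates. Afterwards,
$$
z\in\mathcal K_t\ \Rightarrow\ \|Z^{-1}z\|_\infty\le2,\qquad
\|Z^{-1}z\|_\infty\le1\ \Rightarrow\ z\in n_z\mathcal K_t. \tag{7}
$$
A *regulation plan* ends with $P\bar\xi_{t'}=0$. An *exploration plan* ends with $\|Z^{-1}\bar z_{t'}\|_\infty\ge3$. For a fixed $t'$, finding these requires one and $2n_z$ convex feasibility problems, respectively. They are linear programs when $\mathbb U$ is a polytope.

**Algorithm 1 (Global DDPC for output regulation).** Apply the initial input, compute $K$, and choose any initial $Z$. At each decision time $t_j$, $j=0,1,\dots$:

1. Update $Z$.
2. If a regulation plan with $t'\le\varrho t_j$ exists, execute one with the least $t'$ and set $T_{\rm s}=t'$. From then on, apply (5) to $(\tilde y,u)$ and make no further plans.
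3. Otherwise, if an exploration plan with $t'\le2t_j-\iota$ exists, execute one with the least $t'$ and set $t_{j+1}=t'$.
4. Otherwise, hold any input in $\mathbb U$ until $t_{j+1}=2t_j-\iota$.

**Remark 1 (Sources of the ingredients).** The matrix $Z$ is a barycentric spanner [15], and the choice between exploring and exploiting follows [16]. Online experiment design appears in [17], tube tracking in [18], and the joining of short data windows in [19]. The additional fact needed here is Proposition 1, which shows that exploration keeps pace with the growth of the reachable set.

### E. Closed-Loop Guarantees

A *continuation from $t$* is a trajectory of (1) that agrees with the actual one before $t$, starts from the true state $x_t$, and has no noise from $t$ onward.

**Proposition 1 (Excitation at every scale).** Let Assumptions 1–3 hold and let $\bar\varepsilon$ be sufficiently small. Take any decision time $t_j$, any continuation from $t_j$ with inputs in $\mathbb U$, and any $i\ge t_j$. Its window $(\bar z_i,\bar y_i)$ admits a vector $g$ with
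$$
\|g\|_1\le c(i/t_j)^\gamma,\qquad \|H_{t_j}g-(\bar z_i,\bar y_i)\|\le c\bar\varepsilon(i/t_j)^\gamma .
$$

*Proof.* See Appendix B. ∎

**Theorem 1 (Global, nearly time-optimal regulation).** Let Assumptions 1–3 hold and let $\eta\in(0,1)$. There are $\hat\varepsilon,c_\eta,c>0$, independent of $x_0$ and $w_0$, such that the following holds for $0<\bar\varepsilon\le\hat\varepsilon$. For every $x_0$ and all noise sequences bounded by $\bar\varepsilon$, Algorithm 1 keeps $u_t\in\mathbb U$ and
$$
T_{\rm s}\le(1+\eta)T^*+c_\eta. \tag{8}
$$
Moreover,
$$
\|e_t\|+\|u_t-u^{\rm s}_t\|\le c\big(\sqrt{\bar\varepsilon}\,2^{-(t-T_{\rm s})/L}+\bar\varepsilon\big)\qquad(t\ge T_{\rm s}), \tag{9}
$$
$$
\limsup_{t\to\infty}\|y_t\|\le c\limsup_{t\to\infty}\big(\|d_t\|+\|\varepsilon_t\|\big). \tag{10}
$$

*Proof.* See Appendix C. ∎

The algorithm uses neither $\eta$ nor $r$. By (10), noise in the learning data leaves no permanent offset.

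## IV. Disturbance Margins with and without a Model

We now allow large disturbances and ask whether the state, and hence the regulation error, can be kept bounded. Assumptions 2 and 3 are dropped, and $S$ and $n$ are unknown. Let $d_t$ range over a nonempty compact set $\mathbb D\subset\mathbb R^n$, and let $\|\varepsilon_t\|\le\bar\varepsilon$ for any finite $\bar\varepsilon$.

### A. Attaining the Model-Based Margin

Let $\Phi$ be the space of real row-vector sequences
$$
\phi_t=\sum_{|\lambda|=1}\lambda^{-t}\phi^\lambda,\qquad \phi^\lambda A=\lambda\phi^\lambda .
$$
They satisfy $\phi_{t+1}A=\phi_t$. Define the margin
$$
\mu(\phi)=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\Big[\max_{u\in\mathbb U}\phi_{t+1}Bu+\phi_{t+1}Ew_t+\min_{d\in\mathbb D}\phi_{t+1}d\Big]. \tag{11}
$$
The summand is a continuous function evaluated along a torus rotation. By Weyl's theorem its averages converge, uniformly in the starting time.

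**Theorem 2 (No loss of margin).**

(a) Under Assumption 1, suppose $\mu(\phi)<0$ for some $\phi\in\Phi$. Then there is a disturbance sequence in $\mathbb D$ under which the state is unbounded for every input sequence in $\mathbb U$.

(b) Let $\Omega$ be a countable subset of the unit circle. There is a controller with values in $\mathbb U$, depending only on $\mathbb U$, $\Omega$ and $p$, with the following property. Suppose that Assumption 1 holds, that every defective unit-circle eigenvalue of $A$ lies in $\Omega$, and that $\mu(\phi)>0$ for all nonzero $\phi\in\Phi$. Then for each $\bar\varepsilon<\infty$ there is $R_\infty<\infty$ such that
$$
\limsup_{t\to\infty}\|x_t\|\le R_\infty
$$
for every $x_0$, all $d_t\in\mathbb D$ and all $\|\varepsilon_t\|\le\bar\varepsilon$.

*Proof.* See Appendix D. ∎

A designer who knows $A$ can take its unit-circle spectrum as $\Omega$. Thus (11) describes the model-based margin, apart from the borderline case. Already $\Omega=\{1\}$ covers arbitrary integrator chains combined with nondefective oscillatory modes of unknown frequency.

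**Remark 2.** The controller in (b) searches a countable family, as in [20], [21], and is not meant to be efficient. Its members use Blackwell's steering argument [22] and treat Jordan levels in succession, as nested saturations do [23]. Particular disturbance classes for known plants are handled in [6].

### B. A Margin That Cannot Be Learned

Identify $\mathbb R^2$ with $\mathbb C$. For $|\lambda|=1$, consider the fourth-order real plant
$$
y_{t+2}=2\lambda y_{t+1}-\lambda^2y_t+u_t+d_t,\qquad |u_t|\le1,\quad|d_t|\le\delta. \tag{12}
$$
There is no exosignal, and the state $(y_t,y_{t+1})$ is measured exactly at time $t$.

The elements of $\Phi$ send this state to $\operatorname{Re}\big(\zeta\lambda^{-t}(y_{t+1}-\lambda y_t)\big)$ with $\zeta\in\mathbb C$, and $\mu=(1-\delta)|\zeta|$. By Theorem 2, every $\delta<1$ can be tolerated if $\lambda$ is known, or even if it is known to lie in a given countable dense set.

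**Theorem 3 (Strict loss of margin).** There is an absolute constant $\delta<1$ with the following property. For every arc of the unit circle of positive length and every controller with $|u_t|\le1$, there are $\lambda$ in that arc, an initial state, and a sequence $|d_t|\le\delta$ for which the solution of (12) is unbounded.

*Proof.* See Appendix E. ∎

**Remark 3.** Since $\delta$ does not depend on the arc, the loss persists however accurately the frequency has been identified beforehand. The proof gives a value of $\delta$ extremely close to one, so the conclusion is qualitative. The limits of adaptation in [24], [25] concern uncertain nonlinear dynamics. Here the plant is linear, has one unknown parameter, and is not exponentially unstable.

## V. Illustrative Example

The lateral vehicle model in [1] has poles $1,1,-0.364,-0.469$, and the pole at $1$ is defective. Its exosystem contains a constant mode and three harmonics. Whenever the road admits a strictly admissible steering input, Theorem 1 gives nearly time-optimal lane centering from every initial state of this linear model under small noise.

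Now add a steering disturbance of magnitude at most $\delta$. In the notation of [1], $\Phi$ is spanned by the constant row $[0\ \ 0\ \ {-a_6}\ \ 1]$. The steering limit is $\pi/5$, the mean yaw-rate reference is $0.9$, and $a_6=-29.388$, $b_2=126.129$. The margin (11) is therefore positive exactly when
$$
\delta<\frac\pi5-\frac{0.9\,|a_6|}{b_2}\approx0.4186 .
$$
Below this level, the controller of Theorem 2 with $\Omega=\{1\}$ keeps the lateral error ultimately bounded under any bounded sensor noise. Above it, no controller does.

## VI. Conclusions

Under the stated structural assumptions and small noise, constrained regulation can be learned from any initial state in nearly minimum time. For large disturbances, the model-based margin is attainable when the defective unit-circle poles come from a known countable set. A double pole of uncertain frequency shows that it is not attainable in general.

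The exact adaptive margin of (12), an efficient controller for Theorem 2, and a version of Theorem 1 for unknown exosystems remain open.

## Appendix A. Proof of Lemma 3

**Step I: $P$ is injective on $\mathfrak B_\iota$.** Suppose $\xi\in\mathfrak B_\iota$ and $P\xi=0$. Extend its input by the recurrence $s(q)u=0$. The extended output is annihilated by $s(q)\det(qI-A)$, which has degree at most $\iota$. Its first $\iota$ samples vanish, so it vanishes identically.

By observability, the state at each time is then a fixed linear function of the next $n$ inputs. It is therefore also annihilated by $s(q)$. Expand the state and the input in the modes $\lambda^t$ of $s$. Each pair of coefficients lies in the kernel of the matrix in Assumption 2, so $\xi=0$. Consequently, for every $\xi$,
$$
\|\xi\|\le c\big(\|P\xi\|+\operatorname{dist}(\xi,\mathfrak B_\iota)\big). \tag{13}
$$

**Step II: the gain is bounded.** Let $\mathcal V$ be the image of $\mathfrak B_N$ under the map that defines the columns of $G$. Subtracting $u^{\rm s}$ from the data leaves $G$ and $G_\nabla$ unchanged. Thus every column of $G$ is within $c\bar\varepsilon$ of $\mathcal V$.

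By Lemma 2, each $v\in\mathcal V$ has a vector $g$ with $\|g\|\le c\|v\|$ and $\|Gg-v\|\le c\bar\varepsilon\|v\|$. For small $\bar\varepsilon$, this implies $\|G^\top v\|\ge\|v\|/c$ on $\mathcal V$. Hence $G$ has $\dim\mathcal V$ singular values of at least $1/c$, and its other singular values are at most $c\bar\varepsilon$.

Each singular value $\sigma$ therefore satisfies $\sigma/(\sigma^2+\bar\varepsilon)\le c$. So $G^\sharp:=G^\top(GG^\top+\bar\varepsilon I)^{-1}$ and $K$ have norm at most $c$. The bound within a block follows by recursion from (4) and (5).

**Step III: contraction.** The vector $G^\sharp v$ minimizes $\|Gg-v\|^2+\bar\varepsilon\|g\|^2$. Hence $\|GG^\sharp v-v\|\le c\sqrt{\bar\varepsilon}\|v\|$ on $\mathcal V$. Also $\|GG^\sharp-I\|\le1$.

Take $v=(P\xi^\circ_t,0)$ and $g=G^\sharp v$. By controllability, every element of $\mathfrak B_\iota$ extends to an element of $\mathfrak B_N$ whose last $\iota$ samples vanish. Thus $v$ is within $c\beta$ of $\mathcal V$, and
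$$
\|Gg-v\|\le c\big(\sqrt{\bar\varepsilon}\|\xi^\circ_t\|+\beta\big). \tag{14}
$$
Subtract $\sum_ig_i(\tilde y,u-u^{\rm s})_{[i,i+N-1]}$ from $(y^\circ,u^\circ)_{[t-\iota,t+L-1]}$. The difference has defects at most $\beta+c\bar\varepsilon\|\xi_t^\circ\|$. Its filtered input vanishes on the last $L$ samples, and $P$ of its first window is bounded by (14).

By (13) and (4), the whole difference obeys a bound of the form (14). So does the second block of $Gg$, and therefore so does $P\xi^\circ_{t+L}$. Applying (13) once more and taking $\bar\varepsilon$ small completes the proof. ∎

## Appendix B. Proof of Proposition 1

By Lemma 4, all inputs applied up to any decision time lie in $\mathbb U$.

**Step I: representing a window.** Suppose that $(z,y)$ has defect at most $c\bar\varepsilon$ and that $z\in a\mathcal K_t$, with $a\ge1$ and $t\ge t_0$. We claim that some $g$ satisfies
$$
\|g\|_1\le ca,\qquad\|H_tg-(z,y)\|\le ca\bar\varepsilon. \tag{15}
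$$
Write $z=\sum_ig'_iz_i+(b,0)$ with $\|g'\|_1+\|b\|_1\le a$. The remainder $(z,y)-H_tg'$ has zero $\mathcal M$-part and defect at most $ca\bar\varepsilon$. By (4), its norm is at most $ca$. Approximate it by an exact window, extend that window to $\mathfrak B_N$, and apply Lemma 2. This proves (15).

**Step II: attainable windows.** Let $\mathcal O$ be the observability matrix of depth $\iota$, and let $\mathbb B_\xi$ be the unit ball of the $\xi$-part of $\mathbb R^{n_z}$. Define
$$
\varphi_i=(\mathcal OA^ie_0,0,\mathcal M(i+\iota)),\qquad
\mathcal F_t=(\mathcal O\mathcal R_t,0,0)+\mathbb B_\xi,
$$
$$
\mathcal W_t=\operatorname{aco}\{\varphi_i:0\le i<\max(t,\iota)\}+\mathcal F_t .
$$
By (3), the actual trajectory and all continuations with inputs in $\mathbb U$ satisfy
$$
z_{i+\iota}-\varphi_i\in c\mathcal F_{i+1}. \tag{16}
$$
In particular, their windows at time $t$ lie in $c\mathcal W_t$, and $\mathcal K_t\subseteq c\mathcal W_t$.

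The sequence $\varphi_i$ is a linear image of an orbit of $\operatorname{diag}(A,S_M)$, a matrix of size at most $\iota$ and spectral radius one. The argument for item 2 of Lemma 1 therefore gives
$$
\mathcal W_{t'}\subseteq c(t'/t)^\gamma\mathcal W_t\qquad(t'\ge t\ge1), \tag{17}
$$
with $c$ independent of $e_0$.

**Step III: a long episode certifies rich data.** Let $\tau_l=t_{l+1}-t_l$ be the length of an episode in step 3 or 4 of the algorithm. We show that
$$
\mathcal W_{\tau_l}\subseteq c\mathcal K_{t_l}. \tag{18}
$$
Take a continuation from $t_l$ with inputs in $\mathbb U_\kappa$. Suppose it first satisfies $\|Z^{-1}\bar z_i\|_\infty\ge3$ at some $i<t_{l+1}$. By (7), $i>t_l$ and its earlier windows lie in $3n_z\mathcal K_{t_l}$. By (15), it is then an exploration plan for small $\bar\varepsilon$, which contradicts the choice of $t_{l+1}$. Hence all such continuations stay in $3n_z\mathcal K_{t_l}$ before $t_{l+1}$.

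Assume $\kappa\le r/2$. Subtract the continuations with inputs $u^{\rm s}$ and $u^{\rm s}+v$, where $\|v_i\|\le r/2$, at time $t_{l+1}-1$. Since $\mathbb B_\xi\subseteq c\mathcal K_{t_l}$, this gives
$$
(\mathcal O\mathcal R^B_{\tau_l-\iota-1},0,0)\subseteq c\mathcal K_{t_l}
$$
whenever $\tau_l>\iota+1$. If $\tau_l>2(\iota+n+1)$, items 1 and 2 of Lemma 1 imply $\mathcal F_{\tau_l}\subseteq c\mathcal K_{t_l}$. For smaller $\tau_l$, this inclusion follows from $\mathcal F_{\tau_l}\subseteq c\mathbb B_\xi$.

Since $\tau_l\le t_l-\iota$ and $t_l\ge2\iota$, relation (16) also places every $\varphi_i$ with $i<\max(\tau_l,\iota)$ in $c\mathcal K_{t_l}$. This proves (18). The same use of (16) gives $\mathcal W_1\subseteq c\mathcal K_{t_0}$.

**Step IV: some episode is long.** Let $Z_l$ be the updated matrix at $t_l$. By Lemma 4, an exploration episode ends with
$$
\|Z_l^{-1}z_{t_{l+1}}\|_\infty\ge3-c\sqrt{\bar\varepsilon}>2 .
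$$
Hence $|\det Z_{l+1}|>2|\det Z_l|$. No update decreases the determinant in absolute value.

Suppose that episode $l$ is the $h$-th last exploration episode before $t_j$. By (17) and (18), the columns of $Z_j$ lie in $c(t_j/\tau_l)^\gamma\mathcal K_{t_l}$. By (7),
$$
2^h\le|\det(Z_l^{-1}Z_j)|\le c(t_j/\tau_l)^{\gamma n_z},
\qquad\text{so}\qquad \tau_l\le c\,t_j\,2^{-h/(\gamma n_z)} .
$$
For a suitable constant $h_0$, the episodes with $h>h_0$ thus last at most $t_j/2$ in total.

Let $\tau=\max(1,\tau_0,\dots,\tau_{j-1})$. Successive episodes in step 4 at least double in length, so their total length is at most $2\tau$. Therefore
$$
t_j\le t_0+(h_0+2)\tau+t_j/2,
$$
and $t_j\le c\tau$. Step III and (17) now give $\mathcal W_{t_j}\subseteq c\mathcal K_{t_j}$.

A continuation consequently satisfies $\bar z_i\in c\mathcal W_i\subseteq c(i/t_j)^\gamma\mathcal K_{t_j}$, and (15) completes the proof. ∎

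## Appendix C. Proof of Theorem 1

**Step I: an early delay costs little.** Let $\theta>0$ be small, to be fixed in terms of $\eta$, and put $T=\max(T^*,\lceil t_0/\theta\rceil)$. Let $u^*$ be a time-optimal input, extended by $u^{\rm s}$ after $T^*$.

For a decision time $t\le\theta T$, consider the continuation with inputs
$$
\bar u_i=(1-\theta)u^*_i+\theta u^{\rm s}_i\in\mathbb U_{\theta r},\qquad t\le i<T .
$$
Subtracting the optimal trajectory gives
$$
\bar e_T=\sum_{i<t}A^{T-1-i}\big(B(u_i-u_i^*)+d_i\big)+\theta\sum_{t\le i<T}A^{T-1-i}B(u^{\rm s}_i-u_i^*).
$$
For $\theta\le1/(2n+1)$, item 3 of Lemma 1 shows that $\bar e_T\in c\theta\mathcal R_T$.

Set $T'=\lfloor\eta T\rfloor$. Since $T\ge1/\theta$, we have $T'-n\ge\eta T/2$ for small $\theta$. Items 1 and 2 of Lemma 1 yield
$$
A^{T'}\bar e_T\in c\theta\mathcal R_{2T}\subseteq c\theta\eta^{-\gamma}\mathcal R^B_{T'} .
$$
Fix $\theta$ so that also $c\theta\eta^{-\gamma}\le r/2$. Inputs within $r/2$ of $u^{\rm s}$ then give $\bar e_{T+T'}=0$.

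After $\iota$ further steps with input $u^{\rm s}$, the continuation satisfies $P\bar\xi_{T^\sharp}=0$, where $T^\sharp=T+T'+\iota\le3T$. For small $\bar\varepsilon$, all of its inputs lie in $\mathbb U_\kappa$.

**Step II: the algorithm commits in time.** Suppose that $t_j\le\theta T$ and $T^\sharp\le\varrho t_j$. By Proposition 1, the continuation of Step I is represented with coefficients of $\ell_1$-norm at most $c\bar\varepsilon^{-1/5}$ and errors at most $c\bar\varepsilon^{4/5}$. For small $\bar\varepsilon$, it satisfies (6) and is a regulation plan.

Take $\bar\varepsilon$ small enough that $\varrho\ge6/\theta$. Suppose that step 2 of the algorithm is not taken at any $t_j\le\theta T$. Since $t_{j+1}\le2t_j$, the last such decision time exceeds $\theta T/2$. It then satisfies $\varrho t_j\ge T^\sharp$, so a regulation plan exists, a contradiction.

Thus step 2 is taken at some $t_j\le\theta T$. At that time, either $\varrho t_j<T^\sharp$ or the plan above is available. In both cases $T_{\rm s}\le T^\sharp$, which proves (8).

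**Step III: final regulation.** By Lemma 4, $\|P\xi_{T_{\rm s}}\|\le c\sqrt{\bar\varepsilon}$. Because $\nabla u^{\rm s}=0$, applying (5) to $(\tilde y,u)$ is the same as applying it to $(\tilde y,u-u^{\rm s})$.

By (13), the window of the latter pair at $T_{\rm s}$ has norm at most $c\sqrt{\bar\varepsilon}$. Its defect on any window is at most $c$ times the largest noise on that window. Iterating Lemma 3 and using observability gives (9) and (10). Finally, (9) and Assumption 3 keep $u_t$ in $\mathbb U$ for small $\bar\varepsilon$. ∎

## Appendix D. Proof of Theorem 2

For (a), choose $d_t$ to minimize $\phi_{t+1}d$ over $\mathbb D$. For every admissible input,
$$
\phi_Tx_T=\phi_0x_0+\sum_{t<T}\phi_{t+1}(Bu_t+Ew_t+d_t)\to-\infty .
$$
Since $\phi$ is bounded, the state is unbounded.

For (b), constants may depend on the system, $\mathbb U$, $w_0$, $\mathbb D$ and $\bar\varepsilon$. They do not depend on initial states or starting times. We construct a countable family of controllers, show that one member succeeds, and then search the family.

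**Step I: pushing the neutral modes.** Let $\chi$ be the monic polynomial whose roots are the unit-circle eigenvalues of $A$, each taken once. Let $\pi$ be the quotient map onto $X_0=\mathbb R^n/\chi(A)\mathbb R^n$. The induced map $A_0$ is orthogonal in a suitable inner product.

For $\zeta\in X_0$, the sequence $\phi_t=\langle A_0^t\zeta,\pi\,\cdot\rangle$ belongs to $\Phi$. The averages in (11) are uniformly Lipschitz in $\zeta$. They therefore converge uniformly over unit vectors and starting times, to a limit bounded away from zero. Also $\mathbb U_\theta\to\mathbb U$ as $\theta\to0$.

Hence there are $T_0$ and $\theta>0$ with the following property. For each unit vector $\zeta$, some input sequence in $\mathbb U_\theta$ of length $T_0$, called a *push along $\zeta$*, ensures
$$
\langle\zeta,\;A_0^{-T_0}\pi x_{t+T_0}-\pi x_t\rangle\ge1 \tag{19}
$$
for every starting time and every disturbance. The displacement in (19) has norm at most $c$.

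We repeatedly use the following *descent principle*. Suppose that
$$
\|\sigma^+\|=\|\sigma+g\|,\qquad \|g\|\le c_1,\qquad
\langle g,\sigma\rangle\le-\|\sigma\|/2\ \text{ whenever }\|\sigma\|\ge c_2 .
$$
Expanding the square shows that $\|\sigma^+\|\le\|\sigma\|-1/4$ when $\|\sigma\|\ge c_3:=\max(c_2,2c_1^2)$. After $\lceil4\|\sigma_0\|\rceil$ iterations, the norm therefore stays at most $c_3+c_1$.

**Step II: a maneuver for a known plant.** Suppose that an estimate with $\|\hat x_t-x_t\|\le\beta$ is available. We claim that there is $R_0(\beta)$ with the following property. For every $R$, some feedback with values in $\mathbb U$ brings every state in $R\mathbb B$ into $R_0(\beta)\mathbb B$ in a fixed time $T(R,\beta)$. The essential point is that $R_0$ does not depend on $R$.

Let $\|f\|_*$ be the infimum of $\sum_i\|v_i\|$ over finite inputs that steer $(A,B)$ from $f$ to zero. This is a seminorm, and waiting one step shows that $\|f\|_*\le\|Af\|_*$. Its kernel $\mathcal N$ is $A$-invariant. Indeed, an input of total size at most $\epsilon$ that nulls $f$ gives
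$$
\|Af\|_*\le\|Af+Bv_0\|_*+\|Bv_0\|_*\le c\epsilon .
$$
On $\mathbb R^n/\mathcal N$, the map $A$ thus has a power-bounded inverse. Its eigenvalues there must be unimodular and nondefective, so $\ker\pi\subseteq\mathcal N$. Choosing a basis of $\ker\pi$, we obtain finitely many linear maps $K_i$ such that the input $(K_if)_i$ nulls every $f\in\ker\pi$, with $\sum_i\|K_i\|$ as small as desired.

Now use $u=u^1+u^2+u^3$. The component $u^3$ has norm at most $\theta/2$ and steers the initial estimate to zero in time $T$, by Lemma 1. Call this nominal trajectory $x^3$. Let $x^2$ be the response of $(A,B)$ to $u^2$ from zero, and put
$$
\sigma_t=\pi(\hat x_t-x^2_t-x^3_t).
$$
The component $u^1$ consists of successive pushes along $-\sigma/\|\sigma\|$, with any input in $\mathbb U_\theta$ used when $\sigma=0$. The vector $\pi(x-x^2-x^3)$ is driven only by $u^1$, $w$ and $d$. It starts within $c\beta$ of zero and stays within $c\beta$ of $\sigma$. By (19) and the descent principle, $\sigma_t$ is bounded in terms of $\beta$ alone.

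Let $J$ be a right inverse of $\pi$, and define
$$
\rho_t=\hat x_t-x_t^3-J\sigma_t,\qquad f_t=\rho_{t+1}-A\rho_t-Bu_t^2 .
$$
Since $\pi\rho_t=\pi x_t^2$, we have $f_t\in\ker\pi$. Substituting the dynamics gives
$$
f_t=(\hat x-x)_{t+1}-A(\hat x-x)_t+Bu_t^1+Ew_t+d_t-J\sigma_{t+1}+AJ\sigma_t .
$$
So $f_t$ is bounded independently of $u^2$ and $R$. It is known at time $t+1$.

Set $u^2_t=\sum_iK_if_{t-1-i}$, with $f=0$ before the start and with the $K_i$ small enough that $\|u_t^2\|\le\theta/2$. Then $u_t\in\mathbb U$. The sequence $\rho$ starts at zero and is a finite moving sum of $f$, so it is bounded independently of $R$. The same holds for $x-x^3$, which proves the claim.

Steps I and II also apply to the quotient of the plant by any $A$-invariant subspace, because controllability and positivity of the margin are inherited.

**Step III: a countable family.** A *candidate* consists of positive integers $n',b$, a real monic polynomial $\psi$ with simple roots in $\Omega$, and, for each $j=0,\dots,n'$, a round length and a finite table with entries in $\mathbb U\cap\mathbb Q^m$. It forms
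$$
Y_t^0=\tilde y_{[t-n'+1,t]},\qquad Y^{j+1}_t=(\psi(q)Y^j)_{t-\deg\psi},
$$
taking unavailable samples to be zero. Let $Q_b$ round each entry to the finite grid $b^{-1}\mathbb Z\cap[-b,b]$.

The candidate holds a fixed input for $n'$ steps, and then for $b\lceil1+\|Y^0\|\rceil$ further steps. Next it runs phases $j=n',\dots,0$. Each phase has $b\lceil1+\|Y^0\|\rceil$ rounds. Both counts use the value of $Y^0$ at their beginning.

In a round of phase $j$ that starts at $t'$, the input $u_t$ is the entry of table $j$ indexed by
$$
Q_b\Big(\frac{Y^j_{t'}}{1+\|Y^j_{t'}\|}\Big),\quad Q_b(Y^{j+1}_{t'}),\dots,Q_b(Y^{j+1}_t). \tag{20}
$$
After the last phase, the candidate repeats rounds of phase $0$ and *fails* if $\|\tilde y_t\|>b$ ever occurs. There are countably many candidates.

**Step IV: one candidate never fails.** Take $n'=n$, and let the roots of $\psi$ be the defective unit-circle eigenvalues of $A$. The integer $b$ is chosen last and large. The constants below are uniform for large $b$.

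After the waiting period, the stable component of the state is bounded by a constant, including at the past times used by the filters. Let $\pi_j$ be the quotient map by $\ker\psi(A)^j$. Up to a fixed delay and a bounded error, $Y^j$ equals $\mathcal O_n\psi(A)^jx$, where the observability matrix $\mathcal O_n$ is injective. Since $A$ is invertible on its unit-circle spectral subspace, there are matrices $W_j$ with
$$
\|W_jY_t^j-\pi_jx_t\|\le c,\qquad\|Y_t^j\|\le c(1+\|\pi_jx_t\|). \tag{21}
$$
We show, for $j=n,\dots,0$, that phase $j$ ends with $\|\pi_jx\|$ bounded by a constant.

*Phase $n$.* This quotient has no defective unit-circle eigenvalues. Its state consists of a bounded stable part and a neutral part $\sigma$. By (21), the first entry of (20) determines $\sigma/\|\sigma\|$ with error $O(1/\|\sigma\|+1/b)$. Let the table apply a sufficiently accurate rational approximation of the push in the opposite direction. The descent principle applies, and the phase is long enough because $\|x_t\|\le c(1+\|Y_t^0\|)$.

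*Phase $j<n$.* On $\mathcal Z=\ker\psi(A)^{j+1}/\ker\psi(A)^j$, the map $A$ is orthogonal in a suitable inner product. Fix a linear splitting
$$
\pi_jx=\sigma+J_j\pi_{j+1}x,\qquad\sigma\in\mathcal Z .
$$
Choose $a$ to exceed the bound from the previous phase. Let it also exceed $1+R_0(c+1)$, where $R_0$ is given by Step II for quotient $j+1$ and $c$ is the constant in (21). We design a round that preserves $\|\pi_{j+1}x\|\le a$.

Let the round start at $t'$. The sequence
$$
x'_t=\pi_jx_t-A^{t-t'}\sigma_{t'}
$$
is a trajectory of quotient $j$. It is bounded by $c(1+a)$ at $t'$ and at the preceding $\deg\psi$ times.

The sequence $W_jY^j_t-A^{t-t'}\sigma_{t'}$ is within $c$ of $x_t'$, and its image under the filter $\psi$ is $W_jY_t^{j+1}$. Invert this filter from zero initial values. The resulting error solves the homogeneous recurrence of $\psi$, whose roots are simple and unimodular. Hence $Y^{j+1}$ provides an estimate of $x'$ with error at most $\beta'=c(1+a)$, *regardless of the length of the round*.

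The first entry of (20) provides a unit vector $\zeta\in\mathcal Z$ with $\langle\zeta,\sigma_{t'}\rangle\ge\|\sigma_{t'}\|/2$ whenever $\|\sigma_{t'}\|$ is large. For a number $\Lambda$ to be chosen, perform two maneuvers.

1. Apply Step II, with error bound $\beta'+1$, to the trajectory $x'_t+\Lambda A^{t-t'}\zeta$. After its duration $T'$,
$$
\pi_jx=A^{T'}(\sigma_{t'}-\Lambda\zeta)+O(1),
$$
where the last term is bounded independently of $\Lambda$.
2. Now $\pi_{j+1}x$ is bounded independently of $\Lambda$. Apply Step II to it, using the estimate $W_{j+1}Y^{j+1}$. This restores $\|\pi_{j+1}x\|\le a$ in a time $T''$ that is independent of $\Lambda$.

If $\mathcal Z=\{0\}$, only the second maneuver is needed. Otherwise the round gives
$$
\sigma^+=A^{T'+T''}(\sigma-\Lambda\zeta+g'),\qquad\|g'\|\le c_4,
$$
with $c_4$ independent of $\Lambda$. Taking $\Lambda=2c_4+1$ makes the descent principle apply, and the phase ends with $\|\pi_jx\|$ bounded.

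This round can be stored in a table. Its length is fixed and $Y^{j+1}$ is bounded during it. For large $b$, quantization therefore changes the estimates by at most $1/2$. Sufficiently fine rational rounding of the inputs changes the state by at most $1/2$ during each maneuver. The trajectory with unrounded inputs then satisfies Step II with the enlarged error bounds used above, and the actual final state is within $1/2$ of it.

Since $\pi_0$ is the identity, repeated rounds of phase $0$ keep $x$ bounded by a constant. For large $b$, this candidate never fails, whatever its starting time and state.

**Step V: switching.** Enumerate the candidates, and move to the next one upon each failure. The search never passes the candidate of Step IV. The last candidate used completes its phases in finite time and keeps $\|\tilde y_t\|$ at most its own $b$ thereafter. Only finitely many candidates can be last, and observability turns the largest of their bounds into $R_\infty$. ∎

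## Appendix E. Proof of Theorem 3

Fix a controller. We construct $y$ step by step, choosing $y_{t+2}$ after $u_t$ is known. For $|\lambda|=1$, define
$$
v_t(\lambda)=y_{t+1}-\lambda y_t,\qquad f_t(\lambda)=2\lambda y_{t+1}-\lambda^2y_t,
$$
$$
d_t(\lambda)=y_{t+2}-f_t(\lambda)-u_t,\qquad Q_t=|y_t|^2 .
$$
Direct expansion gives
$$
f_t(\lambda)-f_t(\lambda_0)=2(\lambda-\lambda_0)v_t(\lambda_0)-(\lambda-\lambda_0)^2y_t, \tag{22}
$$
$$
|f_t(\lambda)|^2=2Q_{t+1}-Q_t+2|v_t(\lambda)|^2. \tag{23}
$$
Set
$$
M=10^3,\qquad\alpha=10^{-25},\qquad\sigma=12M\alpha,\qquad
\delta=\max\big\{1-\alpha/2,\ \sqrt{1-\sigma^2}\big\}<1 .
$$

The construction proceeds in phases, with time reset to zero at the start of each. A phase starts with a center $\lambda_0$ on the unit circle such that
$$
V:=|v_0(\lambda_0)|\ge1,\qquad H:=V/\alpha,\qquad |y_0|\le VH/200. \tag{24}
$$
Its arc is $I=\{\lambda:|\lambda|=1,\ |\lambda-\lambda_0|\le1/H\}$. Write $v_t=v_t(\lambda_0)$. The phase ends at the first $t$ with $|v_t|\ge MV$ or $|y_t|\ge4MVH$. Before then, (22) shows that $f_t(I)$ has diameter at most $\sigma$.

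We show that each phase ends, and that $|d_t(\lambda)|\le\delta$ for all $\lambda\in I$ while it lasts.

**Step I: starting an outward motion.** For $t<t_1:=\lceil H/10\rceil\le H/8$, choose
$$
y_{t+2}=f_t(\lambda_0)+4\alpha u_t .
$$
Then $v_{t+1}=\lambda_0v_t+4\alpha u_t$. Hence $|v_t-\lambda_0^tv_0|\le V/2$ and $|y_t|\le VH/2$ for $t\le t_1$. The phase does not end during this period. By (22),
$$
|d_t(\lambda)|\le(1-4\alpha)+3\alpha+\alpha/2\le\delta\qquad(\lambda\in I,\ t<t_1).
$$

Any two points of the disk with center $\lambda_0^tv_0$ and radius $V/2$ have modulus at least $V/2$ and enclose an angle of at most $\pi/3$. Their real inner product is thus at least $V^2/8$. Also
$$
\lambda_0y_t=\lambda_0^{t+1}y_0+\sum_{i<t}\lambda_0^{t-i}v_i .
$$
It follows that
$$
Q_{t_1+1}-Q_{t_1}\ge2\langle\lambda_0y_{t_1},v_{t_1}\rangle
\ge2\Big(\frac{V^2H}{80}-\frac{3V^2H}{400}\Big)=\frac{V^2H}{100}. \tag{25}
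$$

**Step II: sustaining it for the whole arc.** For $t\ge t_1$, let $f^*$ be a point of least modulus in $f_t(I)$. Suppose inductively that
$$
Q_{t+1}-Q_t\ge V^2H/200. \tag{26}
$$
Then $|f^*|\ge1$ by (23). Put $\zeta=f^*/|f^*|$ and choose
$$
y_{t+2}=f^*+(1-2\sigma^2)\zeta+u_t .
$$
For $\lambda\in I$, let $h=f_t(\lambda)-f^*$, so that $|h|\le\sigma$. The inequality $|f^*+h|\ge|f^*|$ implies $-2\langle\zeta,h\rangle\le\sigma^2$. Therefore
$$
|d_t(\lambda)|^2=|(1-2\sigma^2)\zeta-h|^2\le(1-2\sigma^2)^2+2\sigma^2\le1-\sigma^2\le\delta^2 .
$$

Moreover, $|y_{t+2}|\ge|f^*|-2\sigma^2$, and $|f^*|\le|f_t(\lambda_0)|\le6MVH$. By (23),
$$
Q_{t+2}-2Q_{t+1}+Q_t\ge-4\sigma^2|f^*|\ge-3456M^3\alpha V^2 .
$$
Over $\lceil3200M^2H\rceil$ steps, the increment of $Q$ thus falls by at most
$$
6400\cdot3456\,M^5\alpha V^2H<V^2H/200 .
$$
Together with (25), this preserves (26) for that many steps, or until the phase ends. If the phase lasted that long, (26) would give $Q\ge16M^2V^2H^2$. Hence the phase ends in finite time.

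**Step III: shrinking the arc.** Let the phase end at time $t$. If $|v_t|\ge MV$, put $\lambda_1=\lambda_0$. Otherwise $|y_t|\ge4MVH$, and we choose $\lambda_1$ on the unit circle with $|\lambda_1-\lambda_0|=1/(2H)$.

Since $v_t(\lambda_1)=v_t-(\lambda_1-\lambda_0)y_t$, in both cases $V':=|v_t(\lambda_1)|\ge MV$. With $H'=V'/\alpha$,
$$
|y_t|\le|y_{t-1}|+|v_{t-1}|\le5MVH\le V'H'/200 .
$$
So (24) holds for the center $\lambda_1$. The new arc lies in $I$ because $1/H'\le1/(2H)$.

Start with $\lambda_0$ in the interior of the prescribed arc, $y_0=0$, and $y_1=V$ so large that the first arc $I$ lies inside the prescribed one. The phases produce nested closed arcs with a common point $\lambda$. For this $\lambda$, we have $|d_t(\lambda)|\le\delta$ at all times, and $y$ is the closed-loop solution of (12) under that disturbance. Since $V$ grows by a factor of at least $M$ in each phase, the solution is unbounded. ∎
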